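# ON THE CENTERING OF THE ERRORS IN DVORETZKY'S STOCHASTIC APPROXIMATION THEOREM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Dvoretzky's theorem [4] concerns a recursion $X_{n+1}=T_n+Y_n$ in which $T_n$ pulls toward the origin and the errors $Y_n$ have summable variances and mean zero given $X_1,\dots,X_n$. Derman and Sacks [3] separated its probability one conclusion from its mean square conclusion, reduced the former to lemmas on real sequences, and extended it to $p$ dimensions. For mean square convergence the only centering needed is $E\{Y_n\mid T_n\}=0$. Here we determine how much more is needed for convergence with probability one (w.p.1).

Suppose that $Y_n$ has mean zero given $T_n$ and *any* $k_n$ of the variables $X_1,\dots,X_n$, where $k_n\le n$ is nondecreasing. We show that the two theorems of [3] remain true if and only if $k_n$ grows at least like a positive power of $n$. When $k_n\ge\log^2n$ we also find the exact condition on the variances. Convergence of $\sum(\log n/\log k_n)E|Y_n|^2$ is sufficient, while every nonincreasing sequence of variance bounds for which this series diverges admits a one-dimensional linear example which is unbounded w.p.1. In particular, for each fixed $k$, a process may be unbounded w.p.1 although all its $k$-dimensional distributions are those of a process satisfying Dvoretzky's hypotheses.

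The later versions of Dvoretzky's theorem known to us, among them [12], [9], and [7], impose their conditions on the mean of $Y_n$ given the whole past. Conditioning on only part of the past appears in the weak martingales of Nelson [6] (see also Berman [2]). For sums of orthogonal variables the Rademacher–Menshov theorem requires the factor $\log^2n$. Narayanan [5] showed that this factor is needed in the maximal inequality for pairwise independent summands, but that four-wise independence already restores Kolmogorov's inequality up to a constant. The martingale property behaves quite differently. If it is assumed only for $k$ past values at a time, and $\log^2N\le k\le N$, the best constant in Doob's mean square inequality for $N$ steps turns out to be of order $\log N/\log k$.

**2. Basic lemmas.** The first lemma, a statement about real sequences, gives the positive results. The other three lead to the examples. The letters $c$ and $C$ denote positive absolute constants, not always the same.

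For $L=1$ and $b=\infty$ the following is essentially the pathwise form of Doob's inequality due to Acciaio, Beiglböck, Penkner, Schachermayer, and Temme [1]. The point here is that only a few past terms are consulted at each step.

LEMMA 1. *Let $R\ge2$, $L\ge1$, and $N\le R^L$ be positive integers. There are sets $A_n\subset\{0,\dots,n\}$, $0\le n<N$, each containing $0$ and having at most $RL$ elements, with the following property. If $v_0=0,v_1,\dots,v_N$ are real, $0<b\le\infty$, and $g_n=\min(b,\max_{m\in A_n}v_m)$, then*

$$\min\big(b,\max_{n\le N}v_n\big)^2\le2(L+1)\Big[v_N^+\min(b,v_N^+)-\sum_{n<N}g_n(v_{n+1}-v_n)\Big].\tag{1}$$

PROOF. By repeating the last term we may assume $N=R^L$. If $m\ge1$ and $R^j$ is the highest power of $R$ dividing $m$, let $e(m)$ be the first multiple of $R^{j+1}$ after $m$. For $0\le n\le N$ put
$$A_n=\{0\}\cup\{m:1\le m\le n<e(m)\}.$$
For $n<N$ each $j<L$ contributes at most $R-1$ elements, so $A_n$ has at most $RL$. Also $n\in A_n$, $A_{n+1}\subset A_n\cup\{n+1\}$, and $A_N=\{0,N\}$. Finally, $m\le n<e(m)$ implies $e(n)\le e(m)$, whence

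$$A_n\subset A_{e(n)-1},\qquad1\le n<N.\tag{2}$$

Fix $n<N$ and write $v=v_{n+1}$, $g'=\max(g_n,\min(b,v))$, and $d_{n+1}=g'-g_{n+1}\ge0$. If $g'\ne g_n$, then $g_n<g'\le v$. If $g'\ne g_{n+1}$, then $g_{n+1}<b$, so that $v\le g_{n+1}<g'$. In all cases, therefore,
$$(v-g_{n+1})^2+d_{n+1}^2\le(v-g')^2\le(v-g_n)^2.$$
In terms of $\Phi_n=2g_nv_n-g_n^2$ this says that $\Phi_{n+1}\ge\Phi_n+2g_n(v_{n+1}-v_n)+d_{n+1}^2$. Summing,

$$g_N^2+\sum_{n=1}^Nd_n^2\le2g_Nv_N-2\sum_{n<N}g_n(v_{n+1}-v_n),\tag{3}$$

where $g_Nv_N=v_N^+\min(b,v_N^+)$.

If $\max v_n=0$, then (3) gives (1). Otherwise let the maximum be attained at $\tau_0\ge1$, and put $\tau_{i+1}=e(\tau_i)$ until $N$ is reached. This takes at most $L$ steps. By (2), $g_{\tau_i}-g_{\tau_{i+1}}\le d_{\tau_{i+1}}$. Hence $\min(b,\max v_n)=g_{\tau_0}\le g_N+\sum_{i\ge1}d_{\tau_i}$, and (1) follows from (3) and the Schwarz inequality.

The next lemma imitates a binomial distribution by a signed distribution which has a very small negative part and which, when the mean is near 1, is concentrated near the point 1. Matching binomial moments is the usual way of producing $k$-wise independent indicators (see [8]). Interpolation at the squares is a device from polynomial approximation, used for instance by Špalek [10].

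LEMMA 2. *Let $k\ge1$ be an integer and $0<\epsilon<1$. There is an integer $R$, $4\le R\le Ck^6/\epsilon^2$, such that for each $\theta\in[0,1]$ there is a real function $\nu$ on $\{0,\dots,R\}$ satisfying*

(i) *$\sum\nu(x)f(x)=Ef(B)$ for every polynomial $f$ of degree at most $k$, where $B$ is binomial with parameters $R$ and $\theta/R$;*

(ii) *$\nu(1)\ge(1-\epsilon)\theta$;*

(iii) *$\sum\nu^-(x)\le\epsilon/R^2$.*

*For $\theta=0$, $\nu$ is the unit mass at $0$.*

PROOF. Let $x_0=\lceil2/\epsilon\rceil+1$ and $S=\lceil C_0x_0k^4/\epsilon\rceil$, where $C_0\ge2$ is an absolute constant to be chosen. Put $x_j=Sj^2$ for $1\le j\le k$, and $R=Sk^2$. Let $\ell_0,\dots,\ell_k$ be the Lagrange polynomials for the nodes $x_0,\dots,x_k$, and let $w_j=E[B(B-1)\ell_j(B)]$. Define

$$\nu(x_j)=\frac{w_j}{x_j(x_j-1)},\qquad\nu(1)=\theta-\sum_{j=0}^k\frac{w_j}{x_j-1},\qquad\nu(0)=1-\theta+\sum_{j=0}^k\frac{w_j}{x_j},\tag{4}$$

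and $\nu=0$ elsewhere. Write $f(x)=f(0)+x(f(1)-f(0))+x(x-1)g(x)$. Then $Ef(B)=f(0)+\theta(f(1)-f(0))+\sum w_jg(x_j)$, and
$$g(x_j)=\frac{f(x_j)}{x_j(x_j-1)}+\frac{f(0)}{x_j}-\frac{f(1)}{x_j-1}.$$
This proves (i).

For $j\ge1$ we have
$$\prod_{1\le i\le k,\ i\ne j}\frac{x_i}{|x_i-x_j|}=\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le2.$$
For $y\ge0$ we also have $\prod_{i\ge1}(1+y/x_i)\le e^y$ and $|y-x_0|\le x_0e^y$. Since $x_j-x_0\ge x_j/2$, it follows that $|\ell_j(y)|\le4x_0e^{2y}/(Sj^2)$. Now $E[B(B-1)e^{2B}]\le\theta^2\exp(3+e^2)$. Thus, for a suitable $C_0$,

$$\eta=\sum_{j\ge1}|w_j|\le\frac{\epsilon\theta^2}{4k^4}.\tag{5}$$

Since $\sum_{j\ge0}w_j=\theta^2(1-1/R)$, we get $w_0\ge\eta$ and $w_0+\eta\le2\theta$. By (4), $\nu(0)$ and $\nu(x_0)$ are then non-negative, and $\nu(1)\ge\theta-2\theta/(x_0-1)$, which gives (ii). The remaining values have total absolute mass at most $2\eta/S^2=2\eta k^4/R^2$, which gives (iii).

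Call $W_0=0,W_1,\dots,W_N$ a *$k$-copy* if it takes finitely many real values and there is a martingale $M_0=0,M_1,\dots,M_N$ such that $(W_n)_{n\in A}$ and $(M_n)_{n\in A}$ have the same distribution whenever $A$ has at most $k$ elements.

LEMMA 3. *For all positive integers $k$ and $L$ there is a $k$-copy of length $N\le(2kL)^{CL}$ with*

$$EW_N^2\le18L,\qquad P\{\max W_n\ge L/3\}\ge e^{-4}/36.\tag{6}$$

PROOF. We start from the familiar depth-first walk of a critical branching process. Its offspring distributions will be replaced by those of Lemma 2, and the resulting negative mass will be covered by adding further martingales.

*The martingale.* Put $H=2L$ and $\epsilon=10^{-5}H^{-5}$, and take $R$ from Lemma 2. A *vertex* is a word $u=(i_1,\dots,i_d)$ with $0\le d\le H$ and letters in $\{1,\dots,R\}$. Its *height* is $h(u)=H-d$. Write $u_j=(i_1,\dots,i_j)$, and let $u'=u_{d-1}$ be the parent of $u$. A *tree* $t$ is a set of vertices containing the empty word and the parent of each of its other members. Its size is $|t|$. We call $t$ *short* if it has no member of height 0.

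List the nonempty words in dictionary order, each word preceding its extensions. Their number $N$ is at most $2R^H\le(2kL)^{CL}$. To a tree $t$ we attach the path $w(t)$ which starts at 0 and whose increment at $u$ is
$$1_t(u)-R^{-1}1_t(u').$$
Its total variation is at most $2|t|$. Let $\mu$ be the distribution of the random tree in which each child of a member is a member with probability $1/R$, independently. Under $\mu$ the path is a martingale, and its last term has variance $H(1-1/R)\le2L$.

Suppose $t$ is short. The term $1_t(v)$ is then cancelled by the negative terms belonging to the $R$ children of $v$. Hence the increments at $v$ and at all its descendants add up to $-R^{-1}1_t(v')$. The words up to and including $u=(i_1,\dots,i_d)$ are the $u_j$, their earlier siblings, and the descendants of these siblings. The value of the path just after $u$ is therefore

$$\sum_{j=1}^d\Big(1_t(u_j)-\frac{i_j}{R}\,1_t(u_{j-1})\Big).\tag{7}$$

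*The signed distribution.* Let $q_h$ be the $\mu$-probability that the subtree issuing from a member of height $h$ does not reach height 0. Then $q_0=0$ and
$$q_h=\Big(1-\frac{1-q_{h-1}}R\Big)^R\ge\Big(\frac{1+q_{h-1}}2\Big)^2,$$
so that $q_h\ge h/(h+4)$ by induction. Put $\theta_h=Rq_{h-1}/(R-1+q_{h-1})$. Then $q_{h-1}\le\theta_h\le1$ and $\theta_1=0$. Let $b_h$ be the binomial distribution with parameters $R$ and $\theta_h/R$, and let $\nu_h$ be the corresponding function of Lemma 2. Let $x_u$ be the number of children of $u$ in $t$. For short $t$ we have

$$\mu(t)=q_H\prod_{u\in t}b_{h(u)}(x_u)\Big/\binom R{x_u},\tag{8}$$

because $b_h(x)/\binom Rx=R^{-x}(1-1/R)^{R-x}q_{h-1}^x/q_h$ and the $q$'s telescope. Define, for short $t$,

$$\rho(t)=\prod_{u\in t}\nu_{h(u)}(x_u)\Big/\binom R{x_u}.\tag{9}$$

We claim that, if $F$ depends on at most $k$ coordinates of the path, then

$$\sum_{t\text{ short}}\mu(t)F(w(t))=q_H\sum_{t\text{ short}}\rho(t)F(w(t)).\tag{10}$$

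By (7), $F(w(t))$ depends only on the intersection of $t$ with $k$ fixed lines of ancestors. It is thus a linear combination of the indicators of events $\{t\supset t_0\}$, where $t_0$ is a short tree in which each member $u$ has $c_u\le k$ children. Each $\nu_h$ has total mass 1, so summing out the subtrees which start outside $t_0$ gives
$$\sum_{t\supset t_0}\rho(t)=\prod_{u\in t_0}\sum_x\nu_{h(u)}(x)\binom x{c_u}\Big/\binom R{c_u}.$$
By (8) the same formula holds for $\mu/q_H$ on short trees, with $b_h$ in place of $\nu_h$. Now (10) follows from Lemma 2(i).

Consider next the short trees in which, for a given word $u$ of length $L$, each $u_j$ with $j<L$ has the single child $u_{j+1}$. Their total $\rho$-mass is $R^{-L}\prod_{h=L+1}^{2L}\nu_h(1)$, and on them (7) equals $\sum_j(1-i_j/R)$. By symmetry this sum is at least $L(R-1)/(2R)\ge L/3$ for at least half of the words $u$. Different words give disjoint sets of trees. Thus there is a set $\mathcal A$ of short trees, on which $\max w(t)\ge L/3$, such that

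$$\rho(\mathcal A)\ge\tfrac12(1-\epsilon)^L\Big(\frac L{L+4}\Big)^L\ge\tfrac14e^{-4}.\tag{11}$$

*The negative part.* We show that

$$\sum_t\rho^-(t)\,|t|^2\le1.\tag{12}$$

Put $m=\epsilon/R^2$, $\delta=1/(50RH^2)$, and $s=1+\delta$. Let $f_h(z)=s\sum|\nu_h(x)|z^x$ and $f_h^*(z)=s\sum\nu_h^+(x)z^x$. Define $F_0=G_0=1$, $F_h=f_h(F_{h-1})$, and $G_h=f_h^*(G_{h-1})$, so that $1\le G_h\le F_h$. Then $F_H=\sum|\rho(t)|s^{|t|}$, and $G_H$ is the part of this sum coming from trees with no negative factor in (9). Hence $\sum\rho^-(t)s^{|t|}\le F_H-G_H$.

By Lemma 2, $\sum|\nu_h(x)|\le1+2m$ and $\sum x|\nu_h(x)|\le1+2mR$. For $1\le z\le1+1/(RH)$ each of $s$, $1+2mR$, and $z^R$ is at most $e^{1/H}$. In this range, therefore,
$$f_h(1)\le1+2\delta,\qquad f_h'(z)\le e^{3/H},\qquad f_h(z)-f_h^*(z)\le me^{3/H}.$$
The first two inequalities give, by induction on $h\le H$,
$$F_h-1\le2\delta he^{3h/H}<1/(RH).$$
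The last two then give $F_h-G_h\le e^{3/H}(F_{h-1}-G_{h-1}+m)$, whence $F_H-G_H\le e^3Hm$. Finally $s^{x/2}\ge\frac12ex\log s\ge\delta x$ for $x\ge0$. The left side of (12) is thus at most $e^3Hm/\delta^2=2500e^3H^5\epsilon<1$.

*The correction.* Let a path from 0 have total variation at most $V$, where $V>0$. We construct a martingale which is likely to follow it. As long as it has done so, and the next increment of the path is $d$, let it move by $d$ with probability $2V/(2V+|d|)$. Otherwise let it move by $-2V\operatorname{sgn}d$ and stay constant afterward. Such a step has mean 0 and variance $2V|d|$, and leaves the path with probability at most $|d|/(2V)$. The martingale therefore follows the whole path with probability at least $\frac12$, and its last term has variance at most $2V^2$.

Let $\kappa_t$ be the distribution of this martingale for the path $w(t)$ and $V=2|t|$, and put $\kappa=2\sum\rho^-(t)\kappa_t$. From now on we regard $\mu$ and $\rho^\pm$ as measures on paths, by means of $w$. Then $\kappa\ge\rho^-$. By (12), $\kappa$ has mass $\|\kappa\|\le2$, and the integral of the squared last coordinate with respect to $\kappa$ is at most 16. Let $\mu_1$ be the part of $\mu$ coming from trees which are not short, and set
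$$P_0=\frac{\mu+\kappa}{1+\|\kappa\|},\qquad P_1=\frac{\mu_1+q_H\rho+\kappa}{1+\|\kappa\|}.$$
Being a mixture of distributions of martingales, $P_0$ is the distribution of a martingale. Its last term has variance at most $2L+16\le18L$. We have $P_1\ge q_H\rho^+/3\ge0$, and by (10) the measure $P_1$ has mass 1 and the same $k$-dimensional distributions as $P_0$. A process with distribution $P_1$ is thus a $k$-copy. Since $q_H\ge\frac13$, (11) yields (6).

LEMMA 4. *Let $N\ge2$ and $k\ge\max(2,\log^2N)$ be integers, and put $\lambda=\max(1,\log N/\log k)$. There is a $k$-copy of length $N$ with*

$$E(W_{n+1}-W_n)^2\le\frac C{\lambda N}\quad(0\le n<N),\qquad P\{\max W_n\ge1\}\ge c.\tag{13}$$

PROOF. Let $C_1\ge1$ be the constant in the exponent in Lemma 3, and put $L=\lfloor\lambda/(6C_1)\rfloor$. If $L\ge1$, then $L\le k$, and the process of Lemma 3 has length $N'\le k^{3C_1L}\le N^{1/2}\le N/2$. Multiply it by $3/L$. If $L=0$, take instead a single symmetric step $\pm1$. In either case we have a $k$-copy of length $N'\le N/2$ which reaches 1 with probability at least $c$. The variances $v_i$ of its steps have sum $V\le C/\lambda$.

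Allot to the $i$th step $\lfloor Nv_i/(2V)\rfloor+1$ consecutive units of time. At most $N$ units are used in all. Perform each step at one of its units, chosen uniformly and independently of everything else, and keep the process constant at all other times. Each unit then carries variance at most $2V/N$. The same operation turns the accompanying martingale into a martingale. Given the chosen units, any $k$ values of the new process are values of the old one, so the new process is again a $k$-copy.

**3. Convergence and divergence theorems.** Let $X_n$, $T_n=T_n(X_1,\dots,X_n)$, and $Y_n$ be $p$-dimensional random vectors, with no restriction on $X_1$. As in [3], assume

$$X_{n+1}=T_n+Y_n,\qquad|T_n|\le\max\big(\alpha_n,(1+\beta_n)|X_n|-\gamma_n\big),\tag{14}$$

where $|\cdot|$ is Euclidean length and the positive constants $\alpha_n,\beta_n,\gamma_n$ satisfy

$$\alpha_n\to0,\qquad\sum\beta_n<\infty,\qquad\sum\gamma_n=\infty.\tag{15}$$

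Throughout, $\{k_n\}$ is a nondecreasing sequence of integers with $1\le k_n\le n$, and
$$\lambda_n=\frac{\log(n+1)}{\log(k_n+1)}.$$
Our centering condition is that, for every $n$ and every nonrandom set $A\subset\{1,\dots,n\}$ with at most $k_n$ elements,

$$E\{Y_n\mid T_n,\ (X_m)_{m\in A}\}=0\quad\text{w.p.1}.\tag{16}$$

For $k_n=n$ this is condition (7) of [3], and the next theorem reduces to Theorems 1 and 2 of that paper.

THEOREM 1. *Suppose $k_n\ge\log^2n$ for all large $n$. If (14), (15), and (16) hold and*

$$\sum\lambda_nE|Y_n|^2<\infty,\tag{17}$$

*then $X_n\to0$ w.p.1.*

PROOF. By conditioning on the events $\{|X_1|\le j\}$ we may assume that $X_1$ is bounded, at the price of having (16) only for sets of at most $k_n-1$ elements. All the variables are then square integrable. Let $B_n=\prod_{i\le n}(1+\beta_i)$. Replacing $X_n,T_n,Y_n,\gamma_n$ by $X_n/B_{n-1}$, $T_n/B_n$, $Y_n/B_n$, $\gamma_n/B_n$, we may also assume $\beta_n=0$.

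Fix $\epsilon>0$ and consider only indices beyond which $\alpha_n\le\epsilon$. Let $\varphi_r(x)=((|x|-r)^+)^2$ be the squared distance from $x$ to the ball of radius $r$ about 0. If $z$ is the point of the ball nearest to $x$, then $\varphi_r(x+y)\le|x-z+y|^2$ and $\nabla\varphi_r(x)=2(x-z)$. Hence (14) gives, for $r\ge\epsilon$,

$$\varphi_r(X_{n+1})\le\varphi_{r+\gamma_n}(X_n)+\nabla\varphi_r(T_n)\cdot Y_n+|Y_n|^2.\tag{18}$$

Taking expectations and iterating, we obtain
$$E\varphi_\epsilon(X_{n+1})\le E\varphi_{\epsilon+\gamma_m+\dots+\gamma_n}(X_m)+\sum_{j\ge m}E|Y_j|^2.$$
Letting first $n$ and then $m$ tend to infinity shows that

$$E\varphi_\epsilon(X_n)\to0.\tag{19}$$

Let $s_1<s_2<\cdots$ be the indices at which $\lfloor\log_2n\rfloor$ or $\lfloor\log_2k_n\rfloor$ increases. Then $i\le2\log_2s_i\le k_{s_i}-1$ for large $i$. By (16) and (18), the variables
$$\varphi_\epsilon(X_{s_i})+\sum_{n\ge s_i}E|Y_n|^2$$
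form, for large $i$, a non-negative supermartingale relative to the fields generated by $X_{s_1},\dots,X_{s_i}$. By (19) its limit is 0. Thus

$$\limsup_i|X_{s_i}|\le\epsilon\quad\text{w.p.1}.\tag{20}$$

It remains to treat the indices between $s=s_i$ and $s_{i+1}$, for large $i$. Put $N=s_{i+1}-s\le s$, $R=\lfloor k_s^{1/2}/2\rfloor$, and $L=\lceil\log s/\log R\rceil$. Since $k_s\ge\log^2s$, we have $RL\le k_s-1$. Since $k_n<2k_s$ for $s\le n<s_{i+1}$, we have $L+1\le C\lambda_n$ for these $n$.

Apply Lemma 1 with $b=\epsilon^2$ and $v_n=\varphi_r(X_{s+n})$, where $r=\max(\epsilon,|X_s|)$. As $v_0=0$ and $v_N\ge0$, (1) gives
$$\min(b,\max v_n)^2\le2(L+1)\sum_{n<N}(b-g_n)(v_{n+1}-v_n).$$
The factor $b-g_n$ lies in $[0,b]$. Both it and $r$ are functions of the variables $X_{s+m}$, $m\in A_n$, of which there are at most $k_s-1$. By (16) and (18), the $n$th summand therefore has expectation at most $bE|Y_{s+n}|^2$. Consequently
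$$P\Big\{\max_{s_i\le n\le s_{i+1}}|X_n|\ge\max(\epsilon,|X_{s_i}|)+\epsilon\Big\}\le\frac C{\epsilon^2}\sum_{s_i\le n<s_{i+1}}\lambda_nE|Y_n|^2.$$
These probabilities are summable by (17). Together with (20) this shows that $\limsup|X_n|\le2\epsilon$ w.p.1, and $\epsilon$ was arbitrary.

THEOREM 2. *Suppose $k_n\ge\log^2n$ for all large $n$. Let $\{\sigma_n\}$ be positive and nonincreasing, with*

$$\sum\lambda_n\sigma_n^2=\infty,\tag{21}$$

*and let $0<a_n<1$, $\sum a_n=\infty$, $a_n=O(n^{-1/2})$. Then there are real random variables with $X_1=0$ and $T_n=(1-a_n)X_n$ which satisfy (14), (15), (16), and $EY_n^2\le\sigma_n^2$, and for which $\limsup|X_n|=\infty$ w.p.1.*

PROOF. The inequality in (14) holds with $\alpha_n=(a_1+\dots+a_n)^{-1}$, $\gamma_n=a_n\alpha_n$, and $\beta_n=2^{-n}$. These satisfy (15) by the Abel–Dini theorem.

Let $m_i=(i+1)^2$, and call the $N_i=2i+1$ indices $i^2\le n<m_i$ the $i$th block. Fix a large $i_0$. For $i\ge i_0$ let $W^{(i)}$ be given by Lemma 4 with $N=N_i$ and $k=k_{m_i}+2$. Since $N_i^2\ge m_i+1$, its increments have variances at most $C_2/(\lambda_{m_i}N_i)$, where $C_2$ is absolute. Put
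$$u_i=\min\big(1,\ N_i\lambda_{m_i}\sigma_{m_i}^2/C_2\big),\qquad b_i=\Big(1+\sum_{j=i_0}^iu_j\Big)^{1/2}.$$
On block $i+1$ we have $\lambda_n\sigma_n^2\le2\lambda_{m_i}\sigma_{m_i}^2$, so (21) implies $\sum u_i=\infty$. Hence $b_i\to\infty$ and $\sum u_i/b_i^2=\infty$.

Let $\chi_i$ be 1 with probability $u_i/b_i^2$ and 0 otherwise, all the $\chi_i$ and all the processes $W^{(i)}$ being independent. Put $Y_n=0$ for $n<i_0^2$. For $i\ge i_0$ and $0\le j\le N_i$ write $\pi_{ij}=\prod_{i^2\le m<i^2+j}(1-a_m)$, and for $j<N_i$ define
$$Y_{i^2+j}=\pi_{i,j+1}\,b_i\chi_i\big(W^{(i)}_{j+1}-W^{(i)}_j\big).$$
Then $EY_n^2\le\sigma_{m_i}^2\le\sigma_n^2$ on the $i$th block, and the recursion gives

$$X_{i^2+j}=\pi_{ij}\big(X_{i^2}+b_i\chi_iW^{(i)}_j\big),\qquad0\le j\le N_i.\tag{22}$$

Let $n=i^2+j$ lie in the $i$th block. By (22), the conditioning variables in (16) are functions of the variables used in earlier blocks, of $\chi_i$, of $W^{(i)}_j$, and of at most $k_n$ earlier coordinates of $W^{(i)}$. Now $W^{(i)}$ is independent of $\chi_i$ and of the earlier blocks, and it is a $(k_n+2)$-copy. Hence (16) holds.

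The events $\{\chi_i=1,\ \max_jW^{(i)}_j\ge1\}$ are independent and have probabilities at least $cu_i/b_i^2$. Infinitely many of them therefore occur w.p.1. When the $i$th occurs, (22) gives $X_{i^2+j}/\pi_{ij}-X_{i^2}\ge b_i$ for some $j$. Since $a_n=O(n^{-1/2})$, the $\pi_{ij}$ are bounded away from 0. Thus $\{X_n\}$ is unbounded w.p.1.

COROLLARY. *Let $\{k_n\}$ be any nondecreasing sequence of integers with $1\le k_n\le n$. In order that (14), (15), (16), and $\sum E|Y_n|^2<\infty$ should always imply $X_n\to0$ w.p.1, it is necessary and sufficient that $\liminf(\log k_n/\log n)>0$.*

PROOF. The condition says that $\{\lambda_n\}$ is bounded, so its sufficiency follows from Theorem 1. Suppose $\{\lambda_n\}$ is unbounded. Replacing $k_n$ by $\max(k_n,\lceil\log^2n\rceil)$ strengthens (16) and leaves $\{\lambda_n\}$ unbounded. Choose $n_1<n_2<\cdots$ with $\lambda_{n_j}\ge2^j$, and put
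$$\sigma_n^2=\sum_{j:\,n_j\ge n}2^{-j}/n_j.$$
This sequence is nonincreasing and has sum 1. Since $\lambda_n\ge\lambda_{n_j}/2$ for $n_j/2\le n\le n_j$, each $j$ contributes at least $\frac14$ to the series (21). Theorem 2, with $a_n=1/(n+1)$, now gives a counterexample, which may be placed on a line in any dimension.

Remark: In the proof of Theorem 2, replace each $W^{(i)}$ by its accompanying martingale. The resulting process $\{X_n'\}$ has errors with the same variances and with mean zero given the whole past. Any $k$ of the $X_n$ involve at most $k+1$ coordinates of each $W^{(i)}$. Hence, for a given $k$ and large enough $i_0$, the processes $\{X_n\}$ and $\{X_n'\}$ have the same $k$-dimensional distributions. If $\sum\sigma_n^2<\infty$, as in the Corollary, the second satisfies all of Dvoretzky's hypotheses, while the first is unbounded w.p.1.

Both processes tend to 0 in mean square. Indeed, when $E|X_1|^2<\infty$, the proof of (19) uses only $E\{Y_n\mid T_n\}=0$ and $\sum E|Y_n|^2<\infty$ besides (14) and (15). (Under the usual centering, mean square convergence is proved in [4] and [12].)

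Remark: Consider the Robbins–Monro procedure $X_{n+1}=X_n-a_n(X_n+\xi_n)$ with $E\xi_n^2\le1$. Let the steps be nonincreasing, with $0<a_n<1$, $\sum a_n=\infty$, and $\sum a_n^2<\infty$, so that $a_n=O(n^{-1/2})$. Let $k_n\ge\log^2n$ for large $n$. By Theorems 1 and 2, convergence w.p.1 holds for all errors $Y_n=-a_n\xi_n$ satisfying (16) if and only if $\sum\lambda_na_n^2<\infty$. This is an analogue of Tandori's theorem [11] on orthogonal series with monotone coefficients.

We conclude with the corresponding form of Doob's inequality.

THEOREM 3. *Let $K(N,k)$ be the least constant such that $E\max_{n\le N}W_n^2\le K(N,k)\,EW_N^2$ for all square integrable real sequences $W_0=0,W_1,\dots,W_N$ satisfying*

$$E\{W_{n+1}-W_n\mid(W_m)_{m\in A}\}=0\tag{23}$$

*for every $n<N$ and every $A\subset\{0,\dots,n\}$ with at most $k$ elements. If $N$ is sufficiently large and $\log^2N\le k\le N$, then*
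$$c\,\frac{\log N}{\log k}\le K(N,k)\le C\,\frac{\log N}{\log k}.$$

PROOF. Take $R=\lfloor k^{1/2}/2\rfloor$ and $L=\lceil\log N/\log R\rceil$, so that $RL\le k$. Apply Lemma 1 with $b=\infty$ to $W$ and to $-W$. By (23) the sums in (1) have expectation 0. Adding the two inequalities gives $K(N,k)\le2(L+1)$.

For the lower bound, note that a $(k+2)$-copy satisfies (23) and has orthogonal increments. The one supplied by Lemma 4 has $E\max W_n^2\ge c$ and $EW_N^2\le C\log k/\log N$.

Remark: We have not determined the exact order for $2\le k<\log^2N$. In that range Theorem 3 gives $K(N,k)\ge c\log N/\log\log N$ for large $N$, and the Rademacher–Menshov inequality gives $K(N,k)\le C\log^2N$.
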